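# Almost Everywhere Convergence of Wavelet Least Squares in Well-Conditioned Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We fit the coefficient functions of a varying-coefficient model with a scalar index by least squares in the multiresolution spaces of a continuous compactly supported wavelet or B-spline. When the conditional second moment matrix of the covariates has bounded condition number, the population fits satisfy a maximal inequality whose constant does not depend on the distribution of the index. They therefore converge almost everywhere under second moments, with no smoothness of the coefficients and no design density. In particular, the orthogonal projections onto these spaces in $L^2(\mu)$ converge $\mu$-almost everywhere for every finite measure $\mu$ on $[0,1]$. For bounded covariates, a ridge version of the estimator is strongly consistent at almost every point, uniformly over a wide range of resolution levels. In general, no moment condition can replace the bound on the condition number: for $C^1$ scaling functions that reproduce quadratics, we construct a model with thirteen identifiable continuous coefficients whose unpenalized population fits diverge with positive probability.

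**Keywords:** Varying-coefficient models, wavelet, least-squares estimation, maximal inequality, almost everywhere convergence.

**AMS Subject Classification:** Primary 62G08; secondary 42C40, 62G20.

## §1. Introduction

Since Hastie and Tibshirani (1993), regression with coefficients that depend on an index has been a standard compromise between linear and fully nonparametric modeling. The model is

$$y=x^\tau\beta(t)+\epsilon,\qquad \mathsf E(\epsilon\mid x,t)=0, \tag{1.1}$$

where $x\in R^p$, $t\in[0,1]$, $\beta$ is an unknown vector function and $\tau$ denotes transposition. We write $\mu$ for the distribution of $t$, put $\Omega(t)=\mathsf E(xx^\tau\mid t)$, and let $\kappa(t)$ be the condition number of $\Omega(t)$.

Following Antoniadis et al. (1994), wavelets were applied to such models by Zhou and You (2004) and Lu and Li (2009) in order to weaken the smoothness required of $\beta$. For designs with gaps $O(1/n)$, Lu and Li obtain an almost sure pointwise rate when the Sobolev order exceeds $3/2$, and asymptotic normality when it exceeds $1/2$. This raises the question whether a wavelet fit needs any smoothness, or any regularity of the design, to converge pointwise.

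Local averages need neither (Devroye, 1981; Greblicki et al., 1984). For least squares over splines or wavelets, the classical distribution-free theory concerns integrated error (Györfi et al., 2002). The pointwise results of Huang (2003), Huang et al. (2004) and Chen and Christensen (2015) assume a design density bounded above and away from zero. The almost everywhere theorems of Kelly et al. (1994) for wavelets and of Passenbrunner and Shadrin (2014) for splines concern Lebesgue measure. General measures have been treated when the fit splits into separate problems on disjoint cells, as it does for the Haar basis. See Culiuc and Treil (2019), Petermichl et al. (2018) and, under a condition of Remez type, Gulgowski et al. (2023).

Continuous wavelets overlap, and for a general design their least-squares fit is not local. For example, if the design sits near the midpoints of the cells, a piecewise linear sawtooth is almost invisible, and the inverse Gram matrix has no uniform decay.

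We show that almost everywhere convergence nevertheless holds for every $\mu$ when $\kappa(t)$ is bounded. To our knowledge this is new even for ordinary regression on linear splines with dyadic knots. We also show that nonlocality can cause divergence when $\kappa(t)$ is finite but unbounded.

Section 2 defines the estimators and Section 3 states the results. The convergence theorems are proved in Section 4. Section 5 constructs the divergent example.

## §2. Wavelet Least-Squares Estimation of Varying-Coefficient Models

Let $\phi$ be a scaling function supported in $[0,L]$, where $L$ is an integer. For $m\ge0$, let $V_m$ consist of the functions

$$v(s)=\sum_k c_k\phi(2^ms-k),\qquad c_k\in R^p,$$

where the sum is over those $k$ for which $2^{-m}[k,k+L]\subset[-L,L+1]$. This includes every translate that is nonzero somewhere on $[0,1]$.

Fix penalties $1\ge\lambda_0\ge\lambda_1\ge\cdots\ge0$. Given an i.i.d. sample from (1.1), define

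$$\widehat\beta_{n,m}=\arg\min_{v\in V_m}\Big\{\frac1n\sum_{i=1}^n(y_i-x_i^\tau v(t_i))^2+\lambda_m\int|v(s)|^2\,\mathrm ds\Big\}. \tag{2.1}$$

For orthonormal $\phi$ this is ridge regression on the variables $2^{m/2}\phi(2^mt_i-k)x_i$. Its population counterpart is

$$\beta_m=\arg\min_{v\in V_m}\Big\{\mathsf E(y-x^\tau v(t))^2+\lambda_m\int|v(s)|^2\,\mathrm ds\Big\}. \tag{2.2}$$

If $\lambda_m=0$ and $\Omega(t)$ is nonsingular, the minimizer is unique up to a $\mu$-null set.

Estimator (2.1) differs from that of Lu and Li (2009), who use the projection kernel of $V_m$ as a local weight. Suppose that $\phi$ is orthonormal, $t$ is uniform, $x$ is independent of $t$ and $\lambda_m=0$. Then, away from the endpoints, both have the ordinary wavelet projection of $\beta$ as their population version.

## §3. Asymptotic Properties of the Estimators

The following assumptions are used.

**A1.** The function $\phi$ is continuous, $\sum_k\phi(\cdot-k)=1$, and $\phi$ is a linear combination of $\phi(2\cdot-k)$, $0\le k\le L$. There is a constant $c_\phi$ such that every sequence $(c_j)$ satisfies

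$$|c_k|^2\le c_\phi\int_k^{k+L}\Big|\sum_jc_j\phi(s-j)\Big|^2\mathrm ds\qquad\text{for all }k. \tag{3.1}$$

**A2.** $\mathsf E|x|^2+\mathsf Ey^2<\infty$. Almost surely, $\Omega(t)$ is positive definite and $\kappa(t)\le\kappa$, where $\kappa$ is a constant.

**A3.** The vector $x$ is bounded, $\lambda_m>0$ and $\lambda_m\to0$.

A1 implies $V_m\subset V_{m+1}$. It holds for continuous compactly supported orthonormal scaling functions, with $c_\phi=1$, and for B-splines of degree at least one. The bound on $\kappa(t)$ is automatic if $p=1$, or if $x$ is independent of $t$ with $\mathsf E(xx^\tau)$ nonsingular. Nothing is assumed about $\mu$.

**Theorem 3.1** Under A1 and A2,

$$\mathsf E\sup_{m\ge0}|x^\tau\beta_m(t)|^2\le C\kappa\,\mathsf Ey^2, \tag{3.2}$$

where $C$ depends only on $\phi$ and $p$. If $\lambda_m\to0$, in particular if $\lambda_m\equiv0$, then $\beta_m(t)\to\beta(t)$ for $\mu$-almost every $t$.

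**Remark 1** Take $p=1$, $x=1$ and $\lambda_m\equiv0$. Then, for every finite measure $\mu$ on $[0,1]$ and every $f\in L^2(\mu)$, the orthogonal projections of $f$ onto $V_m$ converge to $f$ almost everywhere. This is the $L^2$ martingale convergence theorem with a continuous wavelet in place of the Haar basis. Applied to an empirical distribution, (3.2) gives $\sum_i\sup_m(H_mY)_i^2\le C|Y|^2$ for the hat matrices $H_m$ of any fixed design.

**Theorem 3.2** Assume A1–A3, and let $m_n$ be the largest $m$ with $2^m/\lambda_m\le n/\log^4n$.

(a) With probability one, for $\mu$-almost every $t$,

$$\lim_{M\to\infty}\limsup_{n\to\infty}\max_{M\le m\le m_n}|\widehat\beta_{n,m}(t)-\beta(t)|=0 .$$

(b) Suppose also that $\beta$ is Lipschitz of order $\gamma\in(0,1]$, that $\mathsf E(\epsilon^2\mid x,t)$ is bounded, and that $\lambda_m=2^{-2\gamma m}$. Then, with probability one, for $\mu$-almost every $t$,

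$$|\widehat\beta_{n,m_n}(t)-\beta(t)|=O(n^{-\gamma/(2\gamma+1)}\log^3n).$$

**Remark 2** Part (a) covers any level that tends to infinity and does not exceed $m_n$. The level may depend on both the data and the point $t$, so it may be chosen by global or local cross-validation within such a range. With $\gamma=1$, part (b) gives the exponent $1/3$ of Lu and Li (2009) at almost every point, for every $\mu$.

**Theorem 3.3** Let $\phi\in C^1$ satisfy A1, and suppose that $s^2$ is a linear combination of its integer translates. Let $p=13$ and $\lambda_m\equiv0$, and let $\Psi:[1,\infty)\to[0,\infty)$ be any increasing function. There is a model (1.1) with bounded $x$, continuous $\beta$, positive definite $\Omega(t)$ and $\mathsf E\Psi(\kappa(t))<\infty$ such that

$$\mathsf P\Big(\Omega(t)=\mathrm{Id},\ \sup_m|\beta_m(t)|=\infty\Big)\ge\frac12 .$$

**Remark 3** Theorem 3.3 applies to B-splines of degree at least two and to Daubechies wavelets with at least three vanishing moments. Divergence occurs at points where the covariates are perfectly conditioned. The Haar fit converges in the same model, by martingale convergence applied to $xx^\tau$ and $xy$. We do not know the least $p$ for which such an example exists, or whether the penalty in Theorem 3.2 can be removed.

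## §4. Proofs of the Convergence Theorems

We compare the global fit with fits on separate cells. The comparison rests on four lemmas, in which constants depend only on $\phi$ and $p$. The first lemma cuts a wavelet sum with a *pointwise* bound, which is why no condition on $\mu$ is needed.

**Lemma 4.1** There is an integer $j_0$ with the following property. For every $v\in V_l$ and every dyadic interval $J$ of length $2^{-l}$, some $v^J\in V_{l+j_0}$ equals $v$ to the left of $J$, vanishes to the right of $J$, and satisfies $|v^J|\le C|v|$ everywhere.

**Proof** Rescale so that $J=[0,1]$, and put $M=\max_J|v|$. The restrictions to $J$ lie in a fixed finite-dimensional space of continuous functions, whose unit ball in the supremum norm is equicontinuous. Hence $|v|\ge M/2$ on an interval $J'\subset J$ whose length $\delta>0$ does not depend on $v$.

Fix $j_0$ with $2^{j_0}\delta\ge2L+2$, and choose an integer $k_0$ with $2^{-j_0}[k_0-L,k_0+L]\subset J'$. Expand $v=\sum c_k\phi(2^{j_0}\cdot-k)$, and let $v^J$ be the sum over $k<k_0$. Then $v^J(s)=v(s)$ if $2^{j_0}s\le k_0$, and $v^J(s)=0$ if $2^{j_0}s\ge k_0+L$. In between, only the terms with $k_0-L<k<k_0$ contribute. Their supports lie in $J'$, so (3.1) gives $|c_k|\le CM$. Thus $|v^J|\le C'M\le2C'|v|$ there. □

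For a dyadic interval $I$ of length $2^{-m}$, put $w_I(s)=(1-2^m\,\mathrm{dist}(s,I))_+$. This window is supported in the concentric interval $3I$. The next lemma is a pointwise form of the superapproximation property of finite elements (Nitsche and Schatz, 1974), obtained by passing to a finer level.

**Lemma 4.2** For $v\in V_m$ and $j\ge0$ there is $\widetilde v\in V_{m+j}$ such that

$$|w_Iv-\widetilde v|^2\le C2^{-j}w_I|v|^2\quad\text{everywhere.}$$

**Proof** If $j\le j_0$, take $\widetilde v=0$. Otherwise put $R=2^{j-j_0}$. For $1\le i<R$, let $J_i^-$ and $J_i^+$ be the dyadic intervals to the left and right of $I$ on which $w_I$ runs between $i/R$ and $(i+1)/R$. Apply Lemma 4.1 at level $m+j-j_0$, and set

$$\widetilde v=\frac1R\sum_{i=1}^{R-1}\big(v^{J_i^+}-v^{J_i^-}\big).$$

The $i$th term equals $v$ between $J_i^-$ and $J_i^+$, is bounded by $C|v|$ on these two intervals, and vanishes elsewhere. Hence $\widetilde v=0$ where $w_I<1/R$, and $|w_Iv-\widetilde v|\le C|v|/R$ where $w_I\ge1/R$. In both cases the error is at most $C\min(w_I,1/R)|v|$. □

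We now represent the penalty by artificial observations. Adjoin to the probability space the set $\{1,\dots,p\}\times[-L,L+1]\times(0,\lambda_0]$, with the product of counting and Lebesgue measures. At its point $(a,s,r)$, let $x$ be the $a$th unit vector and let $t=s$. Denote the resulting measure by $\nu$ and the norm of $L^2(\nu)$ by $\|\cdot\|$.

Let $\mathcal X_m$ be the union of the probability space and $\{r\le\lambda_m\}$. These sets decrease with $m$. Write $[g]=x^\tau g(t)$. By A2,

$$|g|\le|h|\ \text{ everywhere}\quad\Longrightarrow\quad\int_{\mathcal X_m}[g]^2\mathrm d\nu\le\kappa\int_{\mathcal X_m}[h]^2\mathrm d\nu. \tag{4.1}$$

The closed spaces

$$U_m=\{F\in L^2(\nu):F=[v]\text{ on }\mathcal X_m\text{ for some }v\in V_m\}$$

increase with $m$. Let $P_m$ be the orthogonal projection onto $U_m$. If $F$ equals $y$ on the probability space and zero elsewhere, then $P_mF=[\beta_m]$ on $\mathcal X_m$. The same holds with $x^\tau\beta(t)$ in place of $y$.

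For each half-open dyadic interval $I$ of length $2^{-m}$, let $v_I\in V_m$ minimize $\int_{\mathcal X_m}w_I(t)(F-[v])^2\mathrm d\nu$. Define $T_mF=[v_I]$ on $\mathcal X_m\cap\{t\in I\}$, and $T_mF=0$ outside $\mathcal X_m$. Since $w_I=1$ on $I$, this is a well-defined linear operator, and $\|T_mF\|^2\le3\|F\|^2$.

**Lemma 4.3** Let $U_m'\supset U_m$ be increasing closed subspaces, with orthogonal projections $P'_m$. Then

$$\sum_{m\ge0}\|T_m(F-P_m'F)\|^2\le C\kappa\|F\|^2 .$$

**Proof** First let $F\perp U_{m+j}$, and put $a_I^2=\int_{\mathcal X_m}w_I(t)[v_I]^2\mathrm d\nu$. Apply Lemma 4.2 to $v_I$. The function $[\widetilde v]1_{\mathcal X_m}$ belongs to $U_{m+j}$. The normal equations and (4.1) therefore give

$$a_I^2=\int_{\mathcal X_m}F[w_Iv_I]\,\mathrm d\nu=\int_{\mathcal X_m}F[w_Iv_I-\widetilde v]\,\mathrm d\nu\le C\sqrt\kappa\,2^{-j/2}a_I\|F1_{\{t\in3I\}}\|.$$

Consequently $\|T_mF\|^2\le\sum_Ia_I^2\le C\kappa2^{-j}\|F\|^2$. In particular, $T_m$ annihilates every function that is orthogonal to all the $U'_l$.

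For general $F$, the difference $d_l=(P'_{l+1}-P'_l)F$ is orthogonal to $U_l$. Hence

$$\|T_m(F-P'_mF)\|\le C\sqrt\kappa\sum_{j\ge0}2^{-j/2}\|d_{m+j}\|.$$

Young's convolution inequality and $\sum\|d_l\|^2\le\|F\|^2$ finish the proof. □

For $\theta\in\{0,1/3\}$, call the sets $\mathcal X_m\cap\{t\in\theta+2^{4-m}[k,k+1)\}$ the cells of level $m$. Let $U_m^\theta$ consist of the functions in $L^2(\nu)$ that have the form $[v]$, $v\in V_m$, on each cell, where $v$ may change from cell to cell. These spaces increase and contain $U_m$. Denote their projections by $P_m^\theta$.

The next lemma is a version of the inequality of Culiuc and Treil (2019) and Petermichl et al. (2018). Its proof is the argument of Culiuc and Treil, adapted to local spaces that vary with the level.

**Lemma 4.4** $\big\|\sup_m|P_m^\theta F|1_{\mathcal X_m}\big\|\le C\|F\|$.

**Proof** By monotone convergence it suffices to consider finitely many levels. For a cell $A$ of level $m$, let $S_A\subset L^2(A)$ be the space of restrictions of $[v]$, $v\in V_m$. Its dimension is at most $q=p(L+17)$.

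Assign each point to a cell at which the maximum is attained. This gives disjoint sets $E_A\subset A$. Let $B_A$ be the union of these sets over $A$ and its descendants. For $s\ge0$, let $g_A^s$ attain

$$\rho_A=\min_{g\in S_A}\Big\{\int_A(F-g)^2\mathrm d\nu+s\int_{B_A}g^2\mathrm d\nu\Big\}.$$

Restricting $g_A^s$ to the children $A'$ of $A$ shows that $\rho_A\ge s\int_{E_A}(g_A^s)^2\mathrm d\nu+\sum_{A'}\rho_{A'}$. Also $\rho_A\le\int_AF^2\mathrm d\nu$. Summation over the tree gives

$$s\sum_A\int_{E_A}(g_A^s)^2\mathrm d\nu\le\|F\|^2. \tag{4.2}$$

We have $g_A^s=(\mathrm{Id}+s\Lambda_A)^{-1}g_A^0$, where $0\le\Lambda_A\le\mathrm{Id}$ is the compression to $S_A$ of multiplication by $1_{B_A}$. Thus $\det(\mathrm{Id}+s\Lambda_A)g_A^s$ is a polynomial in $s$ of degree less than $q$, and the determinant lies in $[1,(1+s)^q]$. Lagrange interpolation at $s=1,\dots,q$ gives $|g_A^0|\le C\sum_{s=1}^q|g_A^s|$ pointwise. Since $g_A^0=P_m^\theta F$ on $A$, the lemma follows from (4.2). □

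**Proof of Theorem 3.1** We use two shifted grids, as in Mei (2003), and a square-function comparison of the kind used by Jones et al. (1998).

For $m\ge4$, the endpoints of the two grids are at least $2^{4-m}/3>3\cdot2^{-m}$ apart. So for each dyadic $I$ of length $2^{-m}$, the interval $3I$ lies in one interval of the grid $\theta$, for at least one $\theta$. On $\mathcal X_m\cap\{t\in I\}$ the operator $T_m$ then reproduces both $P_m^\theta F$ and $P_mF$. Therefore, on this set,

$$P_mF=P_m^\theta F+T_m(F-P_m^\theta F)-T_m(F-P_mF).$$

For $m<4$ we use $\|P_mF\|\le\|F\|$. Lemmas 4.3 and 4.4 now yield

$$\mathsf E\sup_m|P_mF|^2\le C\kappa\|F\|^2\qquad(F\in L^2(\nu)), \tag{4.3}$$

which includes (3.2).

Suppose that $\lambda_m\to0$. Let $F=x^\tau\beta(t)$ on the probability space and $F=0$ elsewhere. We have $\mathsf E|\beta(t)|^2\,\mathrm{tr}\,\Omega(t)\le p\kappa\mathsf Ey^2$. Continuous functions are dense in $L^2(\mathrm{tr}\,\Omega\,\mathrm d\mu)$, and $\sum_kg(k2^{-l})\phi(2^l\cdot-k)\to g$ uniformly on $[0,1]$ for continuous $g$. So, given $\eta>0$, there are $l$ and $v\in V_l$ with $\mathsf E[\beta-v]^2<\eta$.

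Keeping $v$ fixed, increase $l$ until $\lambda_l\int|v|^2<\eta$. Then $G=[v]1_{\mathcal X_l}$ lies in $U_l$, and $\|F-G\|^2<2\eta$. Since $P_mG=G$ for $m\ge l$, (4.3) gives $\mathsf E\limsup_m|P_mF-F|^2\le C\kappa\eta$.

Hence $x^\tau(\beta_m(t)-\beta(t))\to0$ almost surely. For almost every $t$, the vectors $x$ with this property form a subspace of full conditional probability. This subspace is $R^p$, because $\Omega(t)$ is nonsingular. □

**Proof of Theorem 3.2** Constants may now depend on the model. Put $D_m=2^m/\lambda_m$. Choose orthonormal coordinates in $V_m$ for the squared norm $\mathsf E[v]^2+\lambda_m\int|v|^2$. In these coordinates, write $x^\tau v(t)=\psi^\tau v$, and write the penalty as $v^\tau\Lambda v$. By (3.1), $\sup_s|v(s)|^2\le C2^m\int|v|^2$. Therefore $|\psi|^2\le CD_m$.

Define

$$X_i=\psi_i\psi_i^\tau+\Lambda,\qquad\zeta_i=\psi_i(y_i-\psi_i^\tau\beta_m)-\Lambda\beta_m .$$

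Then $\mathsf EX_i=\mathrm{Id}$, $0\le X_i\le CD_m\mathrm{Id}$, $\mathsf E\zeta_i=0$, and

$$\sigma_m^2:=\mathsf E|\zeta_i|^2\le\mathsf E|\psi|^2(y-\psi^\tau\beta_m)^2\le CD_m. \tag{4.4}$$

Put $H_n=\sum_{i\le n}X_i$, $S_n=\sum_{i\le n}\zeta_i$ and $\Delta_n=\widehat\beta_{n,m}-\beta_m$. The normal equations read $H_n\Delta_n=S_n$.

Fix $N=2^k$. Consider $N\le n\le2N$ and the levels $m$ with $D_m\le2N/\log^4N$; these include all $m\le m_n$. The matrix Chernoff bound (Tropp, 2012) states that $n$ independent $d\times d$ matrices with mean $\mathrm{Id}$ and spectrum in $[0,b]$ have a sum with least eigenvalue below $n/2$ with probability at most $de^{-n/(8b)}$. Let $G_k$ be the event that $H_n\ge(n/2)\mathrm{Id}$ for all these $n$ and $m$. Then $\mathsf P(G_k^c)\le CN^2e^{-ck^4}$, so almost surely $G_k$ holds for all large $k$.

Put $\Delta_n^*=\Delta_n1\{H_n\ge(n/2)\mathrm{Id}\}$, so that $\mathsf E|\Delta_n^*|^2\le C\sigma_m^2/N$. On $G_k$, for $n+h\le2N$,

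$$\Delta_{n+h}-\Delta_n=H_{n+h}^{-1}\{S_{n+h}-S_n-(H_{n+h}-H_n)\Delta_n^*\}.$$

The matrix $H_{n+h}-H_n$ is independent of $\Delta_n^*$, and its expected square is at most $(h^2+ChD_m)\mathrm{Id}\le C'hN\,\mathrm{Id}$. Thus

$$\mathsf E1_{G_k}|\Delta_{n+h}-\Delta_n|^2\le Ch\sigma_m^2/N^2. \tag{4.5}$$

Write $|v|_t^2=v(t)^\tau\Omega(t)v(t)$. Its $\mu$-integral is at most the squared length of the coordinate vector of $v$. As in the Rademacher–Menshov inequality, $\Delta_n-\Delta_N$ is a sum of increments over dyadic blocks, with at most one block of each of $k+1$ lengths. For each length, bound the largest squared increment by the sum of all the squared increments. Then (4.5) gives

$$\mathsf E1_{G_k}\int\max_{N\le n\le2N}|\Delta_n|_t^2\,\mu(\mathrm dt)\le Ck^2\sigma_m^2/N. \tag{4.6}$$

Since $D_{m+1}\ge2D_m$, the sum of (4.6) over the levels considered is $O(k^{-2})$. This is summable in $k$. Hence, almost surely, $\max_{m\le m_n}|\widehat\beta_{n,m}-\beta_m|_t\to0$ for $\mu$-almost every $t$. Theorem 3.1 now proves (a).

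For (b), extend $\beta$ by constants outside $[0,1]$, and insert $\sum_j\beta(j2^{-m})\phi(2^m\cdot-j)$ in (2.2). This shows that $\mathsf E[\beta_m-\beta]^2\le C\lambda_m$. Therefore $\sum_m|\beta_m-\beta|_t^2/(m^2\lambda_m)$ is finite almost everywhere, and the bias at level $m_n$ is $O(n^{-\gamma/(2\gamma+1)}\log^{7/3}n)$.

Because $\mathsf E|\psi|^2\le\dim V_m$, the bound (4.4) improves to $\sigma_m^2\le C2^m+CD_m\lambda_m\le C'2^m$. The sum of (4.6) over the levels is then $O(k^2N^{-2\gamma/(2\gamma+1)})$. Divide by $k^4N^{-2\gamma/(2\gamma+1)}$ and sum over $k$. The stochastic error is thus $o(n^{-\gamma/(2\gamma+1)}\log^2n)$, almost surely at almost every $t$. □

## §5. A Divergent Example

We first build a finite least-squares problem with a large maximal function, then realize it in the spaces $V_m$, and finally iterate. The assumptions of Theorem 3.3 hold throughout.

A *chain* consists of variables $z_0,\dots,z_R\in R^3$ and finitely many homogeneous linear equations, called *links*. Each link involves one $z_i$ or two consecutive ones, and is imposed during an initial segment of the times $1,\dots,N$. Let $Z_n$ be the solution space at time $n$. Let $e$ be the unit vector in the third coordinate of $z_0$, and let $z^n$ be its orthogonal projection onto $Z_n$.

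**Lemma 5.1** For every $K\ge1$ there is a chain with $\sum_{i\ge1}\max_n|z_i^n|^2\ge K/5$.

**Proof** Put $N=2^K$ and consider the dyadic blocks of $\{1,\dots,N\}$. Let $b\in R^{K+1}$ and $\eta,A>0$. For the $j$th block $I$ from the left at depth $k$, counting from $j=0$, set $\xi_I=\eta^jb_k$. Define $c_0=b_0/\sqrt N$. If $I$ has left and right halves $I'$ and $I''$, define

$$c_I=(\xi_I-2\xi_{I''})/\sqrt{|I|},\qquad d_I=A(\xi_I-\xi_{I'}).$$

Call $c_I$ active when $n\le\max I$, and $d_I$ active when $n\le\max I'$. The form $c_0$ is always active. At time $n$, minimize over $b$ the sum of $(1-c_0)^2$ and the squares of the other active forms.

Use as coordinates the $K+1$ numbers $\xi_I$ with $I\ni n$. Any other block in an active form lies to the right of $n$, so its $\xi$ is a positive power of $\eta$ times one of these coordinates. As $\eta\to0$, the criterion therefore converges to the one in which these other $\xi$'s are zero. The limit is strictly convex, since $c_0$ and the active forms determine the coordinates successively. Hence the minimizers converge. Letting $A\to\infty$ afterwards imposes $\xi_I=\xi_{I'}$ whenever $n\in I'$.

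Under these constraints, the coordinates are the block sums of a unique $g\in R^N$ that vanishes beyond $n$ and is constant on each maximal dyadic block strictly to the left of $n$. The active forms $c_0,c_I$ are Haar coefficients of $g$, and its other Haar coefficients vanish. The criterion is thus $|g-N^{-1/2}\mathbf 1|^2$, with minimizer $g=N^{-1/2}1_{[1,n]}$.

At $n=\max I'$ this gives $c_I^2=|I|/(4N)$, the familiar squared height of a Schauder function. These numbers sum to $K/4$. Fix $A$, and then $\eta$, so that the corresponding sum for the original problems exceeds $K/5$.

List the forms by depth as $\ell_0=c_0,\ell_1,\dots,\ell_R$. Each $\ell_i$ depends only on a pair $(b_{k(i)},b_{k(i)+1})$, and $k(i)$ increases in steps of zero or one. Permanent links between consecutive variables can therefore express that the first two coordinates of $z_i$ equal $\delta(b_{k(i)},b_{k(i)+1})$ for a common $b$. Add the link $z_{i3}=\ell_i(b)$ for as long as $\ell_i$ is active. Projecting $e$ onto $Z_n$ is then the problem above, with an extra penalty of order $\delta^2|b|^2$. Take $\delta>0$ small. □

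Let $\mathcal S_m$ be the space of all scalar sums $\sum_{k\in Z}c_k\phi(2^m\cdot-k)$. Let $r$ be the largest degree of a polynomial that agrees on some interval with a member of some $\mathcal S_m$.

Suppose that degree $d$ occurs. Refinement and dilation give a polynomial of degree $d$ represented in $\mathcal S_0$ on an interval as long as we wish. Integer translates of this polynomial span all polynomials of degree at most $d$. So all of these are represented in $\mathcal S_0$ on any bounded interval. Since $\mathcal S_0$ has dimension at most $L$ on $[0,1]$, we have $2\le r<L$.

**Lemma 5.2** If $u,\widetilde u\in\mathcal S_m$ and $\widetilde u(s)=su(s)$ on an interval $J$, then $u$ is a polynomial of degree at most $r-1$ on $J$.

**Proof** First let $m=0$, and let $c_k$ and $\widetilde c_k$ be the coefficients. Put $e_k=kc_k-\widetilde c_k$, $b_\sigma(i)=\phi(i+\sigma)$ and $a_\sigma(i)=(i+\sigma)b_\sigma(i)$. The relation at $s=n+\sigma$ reads $(c*a_\sigma+e*b_\sigma)(n)=0$. Eliminating $e$ between $\sigma=0$ and $\sigma=1/2$ gives

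$$c*h=0,\qquad h=a_0*b_{1/2}-a_{1/2}*b_0,$$

at the integers of $J$ that lie beyond a fixed distance from its ends.

The finite sequence $h$ is nonzero. Indeed, let $i_0$ and $i_1$ be the first indices at which $b_0$ and $b_{1/2}$ are nonzero. Then $h(i_0+i_1)=(i_0-i_1-1/2)b_0(i_0)b_{1/2}(i_1)\ne0$.

Apply this, after dilation, at every level $l\ge m$. On each compact subset of the interior of $J$ we get $\sum_ih(i)u(s-i2^{-l})=0$ for all large $l$. Let $d$ be the least integer with $\sum_ih(i)i^d\ne0$. Integration against a test function and Taylor's formula show that the $d$th distributional derivative of $u$ vanishes. So $u$ is a polynomial on $J$, and $su(s)$ has degree at most $r$. □

For a positive semidefinite matrix measure $W$ and a vector function $f$, the *fit* at level $m$ minimizes $\int(f-v)^\tau\,\mathrm dW\,(f-v)$ over $v\in V_m$.

**Lemma 5.3** For every $K\ge1$ there are a level $\bar m$, a finite set $T\subset(0,1)$ and positive definite matrices $W_s$, $s\in T$, such that the values on $T$ determine each member of $V_{\bar m}$ on $[0,1]$, and the following holds for all small $\varepsilon>0$.

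There are finitely many *main* atoms in $(0,1)\setminus T$, with weights $w_a\mathrm{Id}$, where $w_a>0$ and $\sum w_a=1$. There is a function $f$ with $|f|\le2$ and $f=0$ on $T$. If each $s\in T$ is made an *auxiliary* atom of weight $\varepsilon^2W_s$, then the fits $v_m$ of $f$ satisfy $\max_{m\le\bar m}|v_m|>\sqrt K/2$ on main atoms of total mass at least $1/4$.

**Proof** Take the chain of Lemma 5.1. Put $a_i=\max_n|z_i^n|$ and $S=\sum_{i\ge1}a_i^2$. Set $\mu_i=a_i^2/(2S)$ when $i\ge1$ and $a_i>0$. Give the remaining indices positive masses with sum $1/2$ and with $\mu_0\ge1/4$.

*Step 1: the variables.* Let $J_i$ be the closed interval with centre $s_i=(i+1)/(R+2)$ and radius $2/(3R+6)$. Only consecutive intervals meet, and $s_i$ lies in $J_i$ alone. Group the first twelve coordinates of $v$ into six pairs. Assign three pairs to the even indices $i$ and three to the odd ones. Impose these pointwise linear conditions:

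- Each pair $(u,\widetilde u)$ assigned to $i$ satisfies $\widetilde u(s)=su(s)$ on $J_i$.
- In each such pair, $u$ vanishes at $s_i$ and at $r-2$ other fixed points of $J_i$.
- The seven coordinates not assigned to $i$ vanish on a small fixed neighbourhood of $s_i$.

By Lemma 5.2, the three functions $u$ equal $z_{i1}\pi_i$, $z_{i2}\pi_i$ and $z_{i3}\pi_i$ on $J_i$. Here $\pi_i$ is a fixed polynomial of degree $r-1$ with a simple zero at $s_i$. In particular $v(s_i)=0$. Scale $\pi_i$ so that $\sqrt{\mu_i}|v'(s_i)|=|z_i|$. We may then identify $z$ isometrically with

$$Dv=(\sqrt{\mu_i}\,v'(s_i))_{i=0}^R .$$

At a sufficiently high level $m_1$ every $z$ is attainable, by keeping in each polynomial expansion only the translates whose supports meet $J_i$.

*Step 2: the links.* Reserve disjoint closed intervals for the links. The interval of a link lies in the $J_i$'s that it involves, and avoids the zeros of their $\pi_i$'s and the neighbourhoods chosen in Step 1. On this interval, the left side $\ell(z)$ of the link can be written as $a(s)^\tau v(s)$.

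Suppose that $m_n$ has been chosen. For each link whose last time is $n$, choose $L+1$ interior points $s^0,\dots,s^L$ of its interval within a single dyadic cell of level $m_n$. Some vector $(\omega_0,\dots,\omega_L)$ is not a restriction of $\mathcal S_{m_n}$ to these points. Impose

$$v_{13}(s^j)=\omega_j\,a(s^j)^\tau v(s^j),\qquad0\le j\le L.$$

At levels up to $m_n$ this forces $\ell(z)=0$. Choose $m_{n+1}>m_n$ so large that any values at these points can be interpolated at level $m_{n+1}$, with support inside the reserved interval. From that level on, the link no longer restricts $z$.

Let $\mathcal N_n\subset V_{m_n}$ be the solution space of all the conditions. We have shown that $D\mathcal N_n=Z_n$. Put $\bar m=m_N$. Finitely many of the pointwise conditions already define $\mathcal N_N$, and hence every $\mathcal N_n$. Let $\Gamma(v)$ be the sum of their squares. Let $T$ contain their locations and determine $V_{\bar m}$ on $[0,1]$, and put $\Theta(v)=\sum_{s\in T}|v(s)|^2$.

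*Step 3: the design.* For $B>0$, define the matrices $W_s$ by the quadratic form $B\Gamma+B^{-1}\Theta$. Put main atoms of mass $\mu_i/2$ at $s_i\pm\varepsilon$. Set $f(s_i\pm\varepsilon)=\pm f_i$, where $(\sqrt{\mu_i}f_i)_i$ is the vector identified with $e$. Then $|f|\le2$.

Write $v=g/\varepsilon$ and

$$D_\varepsilon^\pm g=\Big(\sqrt{\mu_i}\,\frac{g(s_i+\varepsilon)\pm g(s_i-\varepsilon)}{2\varepsilon}\Big)_i .$$

The least-squares criterion becomes

$$|e-D_\varepsilon^-g|^2+|D_\varepsilon^+g|^2+B\Gamma(g)+B^{-1}\Theta(g).$$

Let $g$ minimize it over $V_{m_n}$. Below, $C$ does not depend on $B$ or $\varepsilon$, and $o(1)$ refers to $\varepsilon\to0$ with $B$ fixed.

Comparison with zero gives $\Gamma(g)\le1/B$ and $\Theta(g)\le B$. By finite dimensionality and $\phi\in C^1$,

$$\mathrm{dist}(D_\varepsilon^-g,Z_n)\le CB^{-1/2}+o(1).$$

Next take a fixed $g^*\in\mathcal N_n$ with $Dg^*=z^n$. Since $g^*(s_i)=0$, we have $D_\varepsilon^+g^*\to0$. Comparison with $g^*$ gives

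$$|e-D_\varepsilon^-g|^2\le|e-z^n|^2+C/B+o(1).$$

By Pythagoras' theorem, $D_\varepsilon^-g$ is as close to $z^n$ as we wish for every $n$, if $B$ is fixed large and $\varepsilon$ is small.

For $i\ge1$ with $a_i>0$ we have $a_i/\sqrt{\mu_i}=\sqrt{2S}>\sqrt K/2$. Hence some fit exceeds $\sqrt K/2$ in norm at one of the two atoms $s_i\pm\varepsilon$. These atoms have total mass at least $1/4$. □

**Proof of Theorem 3.3** We use a Cantor construction. At stage $l$ there are finitely many dyadic intervals of a common level $M_l$, each carrying a mass. We start from $[0,1]$ with mass one.

In each interval put a rescaled copy of the design of Lemma 5.3, with parameters $K_l$ and $\varepsilon_l$, and multiply its weights by the mass of the interval. Keep the auxiliary atoms permanently. Replace each main atom by a dyadic interval of level $M_{l+1}$ that contains it and inherits its mass. Take $M_{l+1}$ so large that the new intervals are more than $L2^{-M_{l+1}}$ from each other and from all auxiliary atoms placed so far.

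Let $g_l$ be continuous with $|g_l|\le2$, zero at all those auxiliary atoms, and equal on each new interval to the value of $f$ at the atom it replaces. Put $\beta=\sum_l\alpha_lg_l$ with $0<\alpha_l\le2^{-l}$. Then $\beta$ is continuous. The limiting matrix measure is

$$W=\mu_\infty\mathrm{Id}+\text{(all auxiliary atoms)},$$

where $\mu_\infty$ is the product probability measure on the Cantor set.

At levels $m\ge M_l$, the separation makes the fit on a stage-$l$ interval independent of everything outside it. On that interval $\sum_{j<l}\alpha_jg_j$ is constant, and constants are reproduced. The remaining problem is a perturbation of that of Lemma 5.3, with response $\alpha_lf$. Its Gram matrices and right-hand sides tend to the unperturbed ones as $M_{l+1}\to\infty$ and as $\sum_{j>l}\alpha_j$ and the total later auxiliary weight tend to zero.

The finitely many unperturbed Gram matrices are nonsingular on the restrictions of the spaces to that interval. So there is a tolerance $\delta_l>0$ with the following property. Suppose that $2^{-M_{l+1}}$, the sum $\sum_{j>l}\alpha_j$ and the trace of the total later auxiliary weight are all below $\delta_l$. Then, throughout each new interval, each of these fits is within one of its unperturbed value at the atom replaced.

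Choose the parameters of stage $l$ in this order.

1. Take $\alpha_l\le2^{-l}\min(1,\delta_1,\dots,\delta_{l-1})$.
2. Take $K_l$ with $\alpha_l\sqrt{K_l}/2\ge l$.
3. Take $\varepsilon_l$ small enough for Lemma 5.3, and such that
$$\varepsilon_l^2\sum_{s\in T}\mathrm{tr}(W_s)\{1+\Psi(\mathrm{cond}\,W_s)\}\le\alpha_l .$$
This is possible because the $W_s$ do not depend on $\varepsilon_l$.
4. Choose $\delta_l$, and then $M_{l+1}$.

On stage-$(l+1)$ intervals of total $\mu_\infty$-mass at least $1/4$, we now have $\sup_m|v_m|\ge l-3$, where $v_m$ is the fit of $\beta$ under $W$. Membership in these intervals depends only on which main atom is selected at stage $l$. These events are therefore independent under $\mu_\infty$. By the Borel–Cantelli lemma, $\sup_m|v_m|=\infty$ holds $\mu_\infty$-almost everywhere.

Finally, let $\mu$ be the normalized trace of $W$, and put $\Omega=13\,\mathrm dW/\mathrm d(\mathrm{tr}\,W)$. Given $t$, let $x$ be a uniformly chosen column of $\sqrt{13}\,\Omega(t)^{1/2}$, and set $y=x^\tau\beta(t)$. Then $x$ is bounded, $\mathsf E(xx^\tau\mid t)=\Omega(t)$ is positive definite, and $\beta_m=v_m$. The choice of $\varepsilon_l$ gives $\mathsf E\Psi(\kappa(t))<\infty$. The Cantor set has probability at least $13/14$, and $\Omega=\mathrm{Id}$ on it. □
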